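\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage{mathptmx}
\usepackage[text={16cm,24cm}]{geometry}
\usepackage{hyperref}

\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\setlist[enumerate]{label=\textup{(\roman*)}}

\DeclareMathOperator{\Prob}{\mathbf{P}}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\br}{br}

\title{Critical curves and extremal trees for percolation games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In the \emph{bond percolation game} on a rooted tree, each edge is a trap with probability $p$ and a target with probability $q$, where $0<p+q<1$. Karmakar, Podder, Roy and Sadhukhan expressed the absence of draws on a Galton-Watson tree as the uniqueness of a fixed point, and solved this condition for four families of offspring distributions. We solve it for every offspring distribution $\chi$ with $\chi(0)<1$: there is a continuous curve $q=q_c(p)$, given by a one-dimensional minimization, with draws below it and none above it. If $\chi$ is log-concave on the positive integers, as the four families are, then draws occur exactly when the fixed point of the one-step recursion has derivative less than $-1$, and the probability of draw is continuous. If $\chi$ is log-convex there, draws never occur. Along the line $q=0$, a suitable $\chi$ has arbitrarily many phase transitions.

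We then remove the Galton-Watson assumption. A locally finite tree has no draws if, for each $k$ that occurs in it as a number of children, the $k$-regular tree has none. When $(1-p-q)(1-q)\leqslant 3/4$, there are no draws on trees of branching number less than an explicit $d_c(p,q)$, nor on Galton-Watson trees of mean at most $d_c(p,q)$. For each integer $d\geqslant2$, this determines exactly the pairs $(p,q)$ for which all Galton-Watson trees of mean at most $d$ are free of draws.
\end{abstract}

\subjclass[2020]{05C57, 60J80, 60K35, 91A46}
\keywords{percolation games; rooted Galton-Watson trees; probability of draw; phase transition; log-concave offspring distributions; branching number; decay of correlations}

\maketitle

\section{Introduction}\label{sec:intro}

\subsection{Overview of the paper}
Percolation games were introduced by Holroyd, Marcovici and Martin \cite{HMM}. Two players move a token through a random environment of traps and targets, and the basic question is whether optimal play can last forever. For Galton-Watson (GW) trees, Karmakar, Podder, Roy and Sadhukhan \cite{KPRS} proved that the probability of draw vanishes if and only if the second iterate of a certain function $g_{p,q}$ has a unique fixed point. This criterion does not describe the set of parameters with draws. In \cite{KPRS} that set is found, by four separate computations, for Binomial, Poisson and Negative Binomial offspring distributions and for those supported on $\{0,d\}$.

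We strengthen these results in two directions. First, we show that for every offspring distribution the two phases are separated by a single critical curve, and we give a formula for the curve. For log-concave distributions the formula reduces to one inequality, which contains the four thresholds of \cite{KPRS}. Second, we consider arbitrary locally finite trees, on which the game is no longer governed by a map of an interval. We show that regular trees are the ones most prone to draws, both when the allowed numbers of children are prescribed and when only an integer bound on the growth of the tree is given.

\subsection{A formal description of the game}\label{subsec:game}
Throughout, $(p,q)$ belongs to $I=\{(p,q)\in[0,1]^2:0<p+q<1\}$, and we write
\[
s=1-p-q,\qquad c=1-q .
\]
Let $T$ be a locally finite tree with root $\phi$. Its edges are labeled independently: \emph{trap} with probability $p$, \emph{target} with probability $q$ and \emph{safe} with probability $s$. Both players see the whole labeled tree. A token starts at $\phi$, and the players alternately move it from its current vertex to a child of that vertex. Crossing a target wins the game at once. Crossing a trap, or having no move, loses it. The game is a \emph{draw} if neither player has a winning strategy. We write $D(T)$ for the probability of this event.

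Let $\chi$ be a probability distribution on $\mathbb N_0$ with $\chi(0)<1$, let $G$ be its generating function, and let $T_\chi$ be the associated GW tree. We set $D_\chi(p,q)=\E[D(T_\chi)]$. The function
\begin{equation}\label{eq:g}
g_{p,q}(x)=c-sG(x)=p+s(1-G(x)),\qquad x\in[0,1],
\end{equation}
is strictly decreasing, and we denote its unique fixed point by $\alpha_{p,q}$. The rooted $k$-regular tree, in which every vertex has $k$ children, is denoted by $T_k$.

In the \emph{site percolation game} the labels sit on the vertices. Moving the label of each edge to its endpoint farther from the root, as in \cite[\S3.1]{KPRS}, shows that the probability of draw in that game is $sD(T)$. All our criteria for the presence or absence of draws therefore apply to it as well.

\subsection{The main results}\label{subsec:results}
For $p\in[0,1)$, the function
\[
\psi_p(x)=(x-p)(1-G(x))
\]
vanishes at $p$ and at $1$. It is strictly concave on $[p,1]$, because $\psi_p''=-2G'-(x-p)G''<0$ on $(p,1)$. Let $x_p\in(p,1)$ be its maximizer. For $a\in[p,x_p]$, let $\bar a$ be the unique point of $[x_p,1]$ with $\psi_p(\bar a)=\psi_p(a)$. The map $a\mapsto\bar a$ is continuous and strictly decreasing. Define
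\begin{equation}\label{eq:qc}
\sigma_p(a)=\frac{\bar a-p}{1-G(a)},\qquad q_c(p)=1-p-\min_{a\in[p,x_p]}\sigma_p(a).
\end{equation}
The number $q_c(p)$ is allowed to be negative.

\begin{theorem}\label{thm:curve}
Let $\chi$ be any offspring distribution with $\chi(0)<1$, and let $(p,q)\in I$.
\begin{enumerate}
\item\label{curve1} We have $D_\chi(p,q)>0$ if $q<q_c(p)$, and $D_\chi(p,q)=0$ if $q>q_c(p)$. When $q=q_c(p)$, we have $D_\chi(p,q)=0$ if and only if $x_p$ is the only minimizer of $\sigma_p$.
\item\label{curve2} The function $q_c$ is continuous on $[0,1)$.
\item\label{curve3} Suppose that $D_\chi(p,q)>0$. Let $(p',q')\in I$ satisfy $q'<q$, and either $p'=p$ or $p'+q'=p+q$. Then $D_\chi(p',q')>D_\chi(p,q)$.
\end{enumerate}
\end{theorem}

We call $\chi$ \emph{log-concave on $\mathbb N$} if $\{k\geqslant1:\chi(k)>0\}$ is an interval of integers and $\chi(k)^2\geqslant\chi(k-1)\chi(k+1)$ for all $k\geqslant2$. We call it \emph{log-convex on $\mathbb N$} if $\chi(k)^2\leqslant\chi(k-1)\chi(k+1)$ for all $k\geqslant2$. Neither condition involves $\chi(0)$.

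\begin{theorem}\label{thm:logconcave}
Let $\chi(0)<1$.
\begin{enumerate}
\item\label{lc1} If $\chi$ is log-concave on $\mathbb N$, then $q_c(p)=1-p-1/G'(x_p)$, and for all $(p,q)\in I$,
\begin{equation}\label{eq:criterion}
D_\chi(p,q)=0\iff(1-p-q)\,G'(x_p)\leqslant1\iff(1-p-q)\,G'(\alpha_{p,q})\leqslant1 .
\end{equation}
Moreover, $D_\chi$ is continuous on $I$. If $q_c(p)>0$, there is a constant $C_p\in(0,\infty)$ such that $D_\chi(p,q)\sim C_p\sqrt{q_c(p)-q}$ as $q\uparrow q_c(p)$.
\item\label{lc2} If $\chi$ is log-convex on $\mathbb N$, then $D_\chi(p,q)=0$ for all $(p,q)\in I$.
\end{enumerate}
\end{theorem}

Part \ref{lc1} covers all the distributions in Theorems 1.3--1.6 of \cite{KPRS}. It also covers uniform distributions on intervals, and finite sums of independent Bernoulli, Poisson and Geometric variables with arbitrary parameters. Any of these may be conditioned to lie in an interval or given a different mass at $0$. Part \ref{lc2} explains the observation of \cite{KPRS} that Geometric trees never have draws, and extends it, for example, to $\chi(k)\propto k^{-\gamma}$, $k\geqslant 1$, with $\gamma>1$. Remark~\ref{rem:jump} shows that both \eqref{eq:criterion} and the continuity of $D_\chi$ can fail for general $\chi$.

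The dependence on $p$, with $q$ fixed, is quite different from the dependence on $q$.

\begin{theorem}\label{thm:traps}
\begin{enumerate}
\item\label{tr1} Fix $q$, and suppose that the sequence $\big((1-q)^k\chi(k)\big)_{k\geqslant0}$ is unimodal. Then $p\mapsto D_\chi(p,q)$ is non-increasing on $\{p:(p,q)\in I\}$.
\item\label{tr2} For every $N\in\mathbb N$ there are a finitely supported $\chi$ and $0<p_1<\dots<p_{2N}<1$ such that $D_\chi(p_i,0)>0$ for odd $i$ and $D_\chi(p_i,0)=0$ for even $i$.
\end{enumerate}
\end{theorem}

We now turn to arbitrary trees. For real $d\geqslant1$, put
\begin{equation}\label{eq:Gamma}
\Gamma(d)=\Gamma_{p,q}(d)=(1-p-q)(1-q)^{d-1}\frac{d^d}{(d+1)^{d-1}} .
\end{equation}
Note that $\Gamma(1)=s<1$. Theorem 1.3 of \cite{KPRS}, with $\pi=1$, states that for integers $k\geqslant2$,
\begin{equation}\label{eq:regular}
D(T_k)=0\iff\Gamma(k)\leqslant1 .
\end{equation}

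\begin{theorem}\label{thm:degrees}
Let $(p,q)\in I$ and let $S\subset\mathbb N_0$ be finite or infinite. The following are equivalent:
\begin{enumerate}
\item\label{dg1} $D(T)=0$ for every rooted tree $T$ in which the number of children of each vertex lies in $S$;
\item\label{dg2} $\Gamma(k)\leqslant1$ for every $k\in S\setminus\{0\}$.
\end{enumerate}
In particular, if $q\geqslant1-5^{3/4}/4=0.1640\ldots$, then $D(T)=0$ for every locally finite tree $T$ and every admissible $p$. This constant cannot be lowered.
\end{theorem}

The last theorem places no restriction on individual degrees. A \emph{cutset} of $T$ is a set $\Pi$ of vertices that meets every infinite path starting at $\phi$. With $|v|$ denoting the distance from $\phi$ to $v$, the \emph{branching number} of Lyons \cite{Lyons} is
\[
\br(T)=\inf\Big\{\lambda>0:\ \inf_\Pi\sum_{v\in\Pi}\lambda^{-|v|}=0\Big\}.
\]
We set $d_c(p,q)=\inf\{d\in[1,\infty):\Gamma_{p,q}(d)>1\}$, where $\inf\emptyset=\infty$.

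\begin{theorem}\label{thm:branching}
Let $(p,q)\in I$ satisfy $(1-p-q)(1-q)\leqslant3/4$, that is, $D(T_2)=0$.
\begin{enumerate}
\item\label{br1} Every locally finite rooted tree $T$ with $\br(T)<d_c(p,q)$ has $D(T)=0$.
\item\label{br2} Every offspring distribution $\chi$ with mean at most $d_c(p,q)$ has $D_\chi(p,q)=0$.
\end{enumerate}
\end{theorem}

For integer growth rates the result is sharp, and no restriction on $(p,q)\in I$ is needed.

\begin{corollary}\label{cor:sharp}
Let $d\geqslant2$ be an integer, let $(p,q)\in I$, and put $\Gamma^*=\max\{\Gamma(1),\dots,\Gamma(d)\}$.
\begin{enumerate}
\item We have $D_\chi(p,q)=0$ for all $\chi$ with mean at most $d$ if and only if $\Gamma^*\leqslant1$.
\item If $\Gamma^*<1$, then $D(T)=0$ for all locally finite $T$ with $\br(T)\leqslant d$. If $\Gamma^*>1$, then $D(T)>0$ for some such $T$.
\end{enumerate}
\end{corollary}

For comparison, a draw requires an infinite safe path, so the percolation threshold of \cite{Lyons} gives $D(T)=0$ when $\br(T)<1/s$. When $q=0$ we have $sd_c=(1+1/d_c)^{d_c-1}$, so Theorem~\ref{thm:branching} improves that bound by a factor that tends to $e$ as $s\to0$. No lower bound on the branching number can force draws, since Geometric GW trees of any mean have none. We do not claim that $d_c$ is optimal when it is not an integer, and we leave open the analogue of Theorem~\ref{thm:branching} for $(1-p-q)(1-q)>3/4$.

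\subsection{Motivations and related literature}
The closest earlier works are \cite{KPRS} and the paper of Holroyd and Martin \cite{HM}. The latter gives the fixed-point criterion for the normal game, which is the case $p=q=0$. It contains examples of both continuous and discontinuous transitions, and asks for a broad class of offspring distributions on which the probability of draw is continuous. That question motivated Theorem~\ref{thm:logconcave}. Later work treats multi-type GW trees \cite{Podder}, moves spanning several generations \cite{PB}, extended Sprague-Grundy values \cite{Martin} and edge-weighted trees \cite{KPRS2}. In \cite{KPRS2} the exact thresholds again concern particular parametric families. We are not aware of earlier general results on the shape of the draw region, or on the extremality of regular trees for these games.

The same two-step fixed-point equation governs the leaf-removal procedure of Karp and Sipser \cite{KS}. In that setting, log-concavity hypotheses have been used for other purposes, on a derivative of the generating function by Bordenave, Lelarge and Salez \cite{BLS}, and on the degree sequence by Bohman and Frieze \cite{BF}. Liu, Cs\'oka, Zhou and P\'osfai \cite{LCZP} locate the threshold for leaf removal through the derivative at the fixed point, and report that pure power laws have no core. The inequality behind Theorem~\ref{thm:logconcave} is a two-point form of the negative Schwarzian condition, whose role in interval dynamics goes back to Singer \cite{Singer}. We obtain it from the Cauchy-Binet formula, as is usual in the theory of total positivity \cite{Karlin}.

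Theorems~\ref{thm:degrees} and~\ref{thm:branching} are modelled on results for spin systems. Weitz \cite{Weitz} showed that the regular tree is extremal for the hard-core model. Li, Lu and Yin \cite{LLY} treated antiferromagnetic two-spin systems with varying degrees, using one change of variable for all degrees. Sinclair, Srivastava, \v Stefankovi\v c and Yin \cite{SSSY} replaced the maximum degree by the connective constant, by measuring errors in an $\ell^\nu$ norm with a tuned exponent. We borrow these two strategies. The recursion of the game differs from theirs, so it needs its own changes of variable and contraction inequalities. These are Lemmas~\ref{lem:angle} and~\ref{lem:power}.

\subsection{Organization of the paper}
Theorem~\ref{thm:curve} is proved in \S\ref{sec:GW}, Theorem~\ref{thm:logconcave} in \S\ref{sec:logconcave} and Theorem~\ref{thm:traps} in \S\ref{sec:traps}. The last two sections can be read independently of these. We prove Theorem~\ref{thm:degrees} in \S\ref{sec:degrees}, and Theorem~\ref{thm:branching} and Corollary~\ref{cor:sharp} in \S\ref{sec:branching}.

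\section{The bond percolation game on a general Galton-Watson tree}\label{sec:GW}

We use the following result of \cite[Theorem 1.1 and \S2.2]{KPRS}. Let $w$ and $\ell$ be the probabilities that the first player wins and loses on $T_\chi$. Then $w'=p+sw$ is the smallest fixed point of $g_{p,q}\circ g_{p,q}$ in $[0,1]$, and $\ell=G(w')$. By \eqref{eq:g}, it follows that $1-w=G(g_{p,q}(w'))$, and so $D_\chi(p,q)=G(g_{p,q}(w'))-G(w')$.

A \emph{$2$-cycle} of $g_{p,q}$ is a pair $(a,b)$ with $0\leqslant a<b\leqslant1$, $g_{p,q}(a)=b$ and $g_{p,q}(b)=a$. If there is no $2$-cycle, then $w'=\alpha_{p,q}$. If $(a,b)$ is one, then $w'\leqslant a<b\leqslant g_{p,q}(w')$, and $(w',g_{p,q}(w'))$ is one too. Hence
\begin{equation}\label{eq:Dcycle}
D_\chi(p,q)=\max\{G(b)-G(a):(a,b)\text{ is a $2$-cycle of }g_{p,q}\},
\end{equation}
where $\max\emptyset=0$.

\subsection{A parametrization of the $2$-cycles}
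The main observation is that, for fixed $p$, the $2$-cycles for all values of $q$ lie on one connected arc. The definition of $\sigma_p$ and the identity $\psi_p(a)=\psi_p(\bar a)$ give
\begin{equation}\label{eq:pair}
\bar a-p=\sigma_p(a)(1-G(a)),\qquad a-p=\sigma_p(a)(1-G(\bar a)).
\end{equation}

\begin{lemma}\label{lem:cycles}
Let $(p,q)\in I$. The $2$-cycles of $g_{p,q}$ are precisely the pairs $(a,\bar a)$ with $a\in[p,x_p)$ and $\sigma_p(a)=s$. The function $\sigma_p$ is continuous, and
\begin{equation}\label{eq:ends}
\sigma_p(p)>s,\qquad \sigma_p(x_p)=1/G'(x_p).
\end{equation}
Furthermore,
\begin{equation}\label{eq:stability}
sG'(\alpha_{p,q})>1\iff s>\sigma_p(x_p).
\end{equation}
\end{lemma}

\begin{proof}
If $a<x_p$ and $\sigma_p(a)=s$, then \eqref{eq:pair} says that $(a,\bar a)$ is a $2$-cycle. Conversely, if $(a,b)$ is a $2$-cycle, then $a,b\in[p,1]$ and
\[
\psi_p(a)=s(1-G(a))(1-G(b))=\psi_p(b).
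\]
Thus $a<x_p$ and $b=\bar a$, and the equation $g_{p,q}(a)=b$ reads $\sigma_p(a)=s$.

Continuity of $\sigma_p$ follows from $G(x_p)<1$. We have $\sigma_p(p)=(1-p)/(1-G(p))\geqslant1-p\geqslant s$. The first inequality is strict if $p>0$, and the second is strict if $q>0$. The value of $\sigma_p(x_p)$ follows from $\psi_p'(x_p)=0$.

Finally, $\alpha=\alpha_{p,q}$ lies in $(p,1)$ and satisfies $\alpha-p=s(1-G(\alpha))$. Therefore $\psi_p'(\alpha)=(1-G(\alpha))(1-sG'(\alpha))$, and $sG'(\alpha)>1$ if and only if $\alpha>x_p$. This is equivalent to $g_{p,q}(x_p)>x_p$, that is, to $s>\sigma_p(x_p)$.
\end{proof}

\subsection{Proofs of parts \ref{curve1} and \ref{curve2} of Theorem~\ref{thm:curve}}\label{subsec:curve12}
By \eqref{eq:Dcycle} and Lemma~\ref{lem:cycles}, we have $D_\chi(p,q)>0$ if and only if $\sigma_p$ takes the value $s$ on $[p,x_p)$. If $q<q_c(p)$, then $\min\sigma_p<s<\sigma_p(p)$, and the value $s$ is taken strictly between $p$ and a minimizer. If $q>q_c(p)$, then $s<\min\sigma_p$, and the value is not taken. If $q=q_c(p)$, it is taken exactly at the minimizers. This proves \ref{curve1}.

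The point $x_p$ is the unique maximizer over $[0,1]$ of the jointly continuous function $\psi_p(x)$, so it depends continuously on $p\in[0,1)$. Suppose that $(p_n,a_n)\to(p,a)$, with $p<1$ and $a_n\in[p_n,x_{p_n}]$. Any limit point $b$ of the corresponding points $\bar a_n$ lies in $[x_p,1]$ and satisfies $\psi_p(b)=\psi_p(a)$, so $b=\bar a$. Thus $\bar a$ and $\sigma_p(a)$ are jointly continuous in $(p,a)$. It follows that $\min_{t\in[0,1]}\sigma_p(p+t(x_p-p))$ is continuous in $p$, which proves \ref{curve2}.

\subsection{Proof of part \ref{curve3} of Theorem~\ref{thm:curve}}
Let $(a,b)$ attain the maximum in \eqref{eq:Dcycle}. It suffices to find a $2$-cycle $(x,y)$ of $g_{p',q'}$ with $x\leqslant a$ and $y>b$.

If $p'=p$, then $s'=1-p-q'$ satisfies $\sigma_p(a)=s<s'<\sigma_p(p)$. Hence $\sigma_p(x)=s'$ for some $x\in(p,a)$, and $(x,\bar x)$ is the required cycle.

Now let $p'+q'=p+q$, so that $s$ is unchanged. The function $\varphi(x)=x-sG(x)$ satisfies $\varphi(a)=\varphi(b)$ and $\varphi(0)\leqslant0<\varphi(1)$. So $G$ is not affine, and $\varphi$ is strictly concave. In particular, $\varphi$ is strictly increasing on $[0,a]$ and strictly decreasing on $[b,1]$. For each $y\in[b,1]$ there is thus a unique $x(y)\in[0,a]$ with $\varphi(x(y))=\varphi(y)$, and it depends continuously on $y$.

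The quantity $y+sG(x(y))$ equals $1-q$ at $y=b$ and is at least $1$ at $y=1$. It therefore equals $1-q'$ for some $y>b$. With $x=x(y)$, we obtain $g_{p',q'}(x)=y$ and $g_{p',q'}(y)=\varphi(y)+sG(x)=x$. This completes the proof of Theorem~\ref{thm:curve}.

\section{When $\chi$ is log-concave or log-convex}\label{sec:logconcave}

\subsection{The derivative of $\sigma_p$}
For $a,b\in(0,1)$, let
\[
H(a,b)=\sum_{i,j\geqslant0}\chi(i+j+1)a^ib^j .
\]
Then $H(a,a)=G'(a)$, and $H(a,b)=(G(b)-G(a))/(b-a)$ for $a\neq b$.

\begin{lemma}\label{lem:CB}
There is a continuous function $K$ on $(0,1)^2$ such that
\begin{equation}\label{eq:K}
H(a,b)^2-G'(a)G'(b)=(b-a)^2K(a,b).
\end{equation}
If $\chi$ is log-convex on $\mathbb N$, then $K\leqslant0$. If $\chi$ is log-concave on $\mathbb N$, then either $K\equiv0$ or $K>0$ everywhere.
\end{lemma}

\begin{proof}
For $i<i'$ and $j<j'$ in $\mathbb N_0$, set
\begin{gather*}
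V_{i,i'}(a,b)=\frac{a^ib^{i'}-a^{i'}b^i}{b-a},\\
m_{i,i',j,j'}=\chi(i+j'+1)\chi(i'+j+1)-\chi(i+j+1)\chi(i'+j'+1).
\end{gather*}
Each $V_{i,i'}$ is a polynomial, and $0<V_{i,i'}\leqslant(i'-i)\max\{a,b\}^{i+i'-1}$ on $(0,1)^2$. Hence the series
\[
K=\sum_{i<i'}\sum_{j<j'}m_{i,i',j,j'}V_{i,i'}V_{j,j'}
\]
converges absolutely and locally uniformly.

Let $A$ be the matrix with the two rows $(a^i)_{i\geqslant0}$ and $(b^i)_{i\geqslant0}$, and let $B=(\chi(i+j+1))_{i,j\geqslant0}$. The left side of \eqref{eq:K} is $-\det(ABA^{\mathsf T})$. Applying the Cauchy-Binet formula twice to finite truncations, and passing to the limit, gives \eqref{eq:K}.

The indices $i+j'+1$ and $i'+j+1$ lie strictly between the positive integers $i+j+1$ and $i'+j'+1$, and the two pairs have the same sum. So all the coefficients $m_{i,i',j,j'}$ are non-negative in the log-concave case and non-positive in the log-convex case. The assertions about $K$ follow.
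\end{proof}

On $(p,x_p)$, the map $a\mapsto b=\bar a$ is smooth, because $\psi_p'(b)<0$. Write $\sigma=\sigma_p(a)$. Differentiating \eqref{eq:pair} with respect to $a$ gives
\[
b'=\sigma'(1-G(a))-\sigma G'(a),\qquad 1=\sigma'(1-G(b))-\sigma G'(b)\,b' .
\]
Eliminating $b'$ and using $\sigma(1-G(a))=b-p$, we get $\sigma'\psi_p'(b)=1-\sigma^2G'(a)G'(b)$. Subtracting the two equations in \eqref{eq:pair} shows that $\sigma H(a,b)=1$. By \eqref{eq:K}, therefore,
\begin{equation}\label{eq:sigmaprime}
\sigma_p'(a)=-\frac{\sigma_p(a)^2(\bar a-a)^2K(a,\bar a)}{|\psi_p'(\bar a)|},\qquad p<a<x_p .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:logconcave}}
If $K\leqslant0$, then $\sigma_p$ is non-decreasing by \eqref{eq:sigmaprime}. So $\sigma_p\geqslant\sigma_p(p)>s$, and there is no $2$-cycle. This proves \ref{lc2}.

Let $\chi$ be log-concave on $\mathbb N$. If $K\equiv0$, then $\sigma_p$ is constant. In this case the formula for $q_c$ holds, $q_c\leqslant0$, $D_\chi\equiv0$, and all three statements in \eqref{eq:criterion} are true by Lemma~\ref{lem:cycles}.

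We may therefore assume that $K>0$. Then $\sigma_p$ is strictly decreasing, and $x_p$ is its only minimizer. The formula for $q_c$ and the equivalences \eqref{eq:criterion} follow from Theorem~\ref{thm:curve}\ref{curve1}, \eqref{eq:ends} and \eqref{eq:stability}. Moreover,
\[
D_\chi(p,q)=G(\bar a)-G(a),
\]
where $a$ is the unique point of $[p,x_p]$ with $\sigma_p(a)=\max\{s,\sigma_p(x_p)\}$. By this uniqueness and the joint continuity shown in \S\ref{subsec:curve12}, both $a$ and $\bar a$ are continuous in $(p,q)\in I$. Hence so is $D_\chi$.

Finally, let $q\uparrow q_c(p)>0$, so that $\delta=x_p-a\downarrow0$. Put $h=|\psi_p''(x_p)|>0$ and $K_0=K(x_p,x_p)>0$. Taylor's formula gives $\bar a-x_p\sim\delta$ and $|\psi_p'(\bar a)|\sim h\delta$. By \eqref{eq:sigmaprime}, we have $\sigma_p'(a)\sim-4K_0\delta/(hG'(x_p)^2)$. Integrating,
\[
q_c(p)-q=\sigma_p(a)-\sigma_p(x_p)\sim\frac{2K_0\,\delta^2}{hG'(x_p)^2}.
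\]
Since $D_\chi(p,q)\sim2G'(x_p)\delta$, the asymptotic formula holds with $C_p=G'(x_p)^2\sqrt{2h/K_0}$. This proves \ref{lc1}.

\begin{remark}
For Poisson$(\lambda)$ offspring, $sG'(\alpha_{p,q})=\lambda(c-\alpha_{p,q})$. Regarding $g_{p,q}$ as a decreasing function on $\mathbb R$, we see that this is at most $1$ if and only if $g_{p,q}(c-1/\lambda)\geqslant c-1/\lambda$. The last inequality is $s\lambda e^{-\lambda q}\leqslant e$, which recovers Theorem 1.4 of \cite{KPRS}.
\end{remark}

\begin{remark}\label{rem:jump}
The minimization in \eqref{eq:qc} is needed in general. Take $G(x)=(x^2+x^{20})/2$ and $p=0$. For every $q\in(0,1)$ we have $g_{0,q}(3/4)<3/4$, so $sG'(\alpha_{0,q})<G'(3/4)<1$. By \eqref{eq:stability}, $\sigma_0(x_0)\geqslant1$. On the other hand, $G'(0)=0$ and $G'(1)=11$ give $\sigma_0(a)=1-a/11+o(a)$ as $a\downarrow0$. Thus $q_c(0)>0$, and $x_0$ is not a minimizer. By Theorem~\ref{thm:curve}, draws occur for all $0<q\leqslant q_c(0)$, although the fixed point is attracting. The function $D_\chi(0,\cdot)$ jumps at $q_c(0)$.
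\end{remark}

\section{The effect of varying the probability of a trap}\label{sec:traps}

\subsection{Proof of part \ref{tr1} of Theorem~\ref{thm:traps}}
Let $u_k=c^k\chi(k)$ have a mode at $m$, and let $\eta(x)=(c-x)G(x)$ on $[0,c]$. For $z\in(0,1)$,
\[
z^{1-m}\eta'(cz)=\sum_{k\geqslant1}k(u_k-u_{k-1})z^{k-m}.
\]
Every term on the right is non-increasing in $z$. Since $u_m>0$ and $u_k\to0$, some term with $k>m$ is strictly decreasing. So $\eta'$ has at most one zero in $(0,c)$, and at such a zero it passes from positive to negative values.

Suppose that $D_\chi(p,q)>0$, and let $(a,b)$ attain the maximum in \eqref{eq:Dcycle}. Then $b\leqslant c$ and $\eta(a)=sG(a)G(b)=\eta(b)$. Hence $\eta$ is strictly increasing on $[0,a]$ and strictly decreasing on $[b,c]$. As $\eta(0)\geqslant0=\eta(c)$, for each $x\in[0,a]$ there is a unique $y(x)\in[b,c]$ with $\eta(y(x))=\eta(x)$, and it depends continuously on $x$.

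Let $p'<p$ with $(p',q)\in I$, so that $s'=1-p'-q\in(s,c]$. The ratio $(c-x)/G(y(x))$ equals $s$ at $x=a$ and is at least $c$ at $x=0$. It therefore equals $s'$ for some $x<a$. With $y=y(x)$, we have $c-x=s'G(y)$, and then $\eta(x)=\eta(y)$ gives $c-y=s'G(x)$. So $(x,y)$ is a $2$-cycle of $g_{p',q}$, and $D_\chi(p',q)>D_\chi(p,q)$ by \eqref{eq:Dcycle}.

\subsection{Proof of part \ref{tr2} of Theorem~\ref{thm:traps}}
Fix $N$, take $q=0$, and let $M$ be a large integer. For $1\leqslant j\leqslant N$, put $n_j=M^{2j}$ and $A_j=10^{j-N}$. Define
\[
\chi(0)=10^{-N},\qquad\chi(n_j)=\tfrac9{10}A_j,\qquad s_j=\frac{10}{A_jn_j},\qquad s_j'=M^{-2j-1}.
\]
Then $\chi(\{0,\dots,n_j\})=A_j$, so $\chi$ is a probability distribution. For large $M$ we have $1>s_1>s_1'>s_2>\dots>s_N'>0$. We take $p_{2j-1}=1-s_j$ and $p_{2j}=1-s_j'$.

Let $s=s_j$, and write $\alpha_{p,0}=1-z/n_j$. The fixed-point equation becomes $z=(10/A_j)G(1-z/n_j)$. Since $10^{-N}\leqslant G\leqslant1$, the number $z$ stays in a fixed compact subset of $(0,\infty)$. Uniformly on that set, the right side tends to $1+9e^{-z}$ as $M\to\infty$. So $z$ tends to the solution $z_*$ of $z_*=1+9e^{-z_*}$, and $z_*>2$ because $9>e^2$. Consequently,
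\[
sG'(\alpha_{p,0})\geqslant9(1-z/n_j)^{n_j-1}\longrightarrow z_*-1>1 .
\]
By \eqref{eq:stability} and Theorem~\ref{thm:curve}\ref{curve1}, we have $D_\chi(p_{2j-1},0)>0$ for large $M$.

Now let $s=s_j'$. The range of $g_{p,0}$ lies in $[0,1-s\chi(0)]$, and on this interval
\[
|g_{p,0}'|\leqslant\sum_{i=1}^Nsn_i\exp\{-(n_i-1)s\chi(0)\}.
\]
Each $sn_i$ is an odd power of $M$, so it tends to $0$ or to $\infty$. Thus the sum tends to $0$. For large $M$ there is no $2$-cycle, and $D_\chi(p_{2j},0)=0$.

\section{The bond percolation game on a tree with prescribed degrees}\label{sec:degrees}

\subsection{Recurrence relations on an arbitrary tree}
Fix a locally finite rooted tree $T$, and let $C(v)$ be the set of children of $v$. Let $w_v$ and $\ell_v$ be the probabilities that the first player wins and loses when the token starts at $v$. A win can always be forced within a bounded number of moves \cite[Proposition 7]{HM}, \cite[Lemma 2.1]{KPRS}. So $w_v$ and $\ell_v$ are limits of functions of finitely many generations, and in particular they are measurable functions of $T$.

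The player to move at $v$ wins if and only if some edge $(v,u)$ is a target, or is safe and leads to a losing position. She loses if and only if every edge $(v,u)$ is a trap, or is safe and leads to a winning position. Set
\[
a_v=p+sw_v,\qquad b_v=c-s\ell_v .
\]
By independence, $1-w_v=\prod_{u\in C(v)}b_u$ and $\ell_v=\prod_{u\in C(v)}a_u$. Therefore
\begin{equation}\label{eq:rec}
a_v=c-s\prod_{u\in C(v)}b_u,\qquad b_v=c-s\prod_{u\in C(v)}a_u .
\end{equation}
We have $p\leqslant a_v\leqslant b_v\leqslant c$ and $b_\phi-a_\phi=sD(T)$. At a leaf, $a_v=b_v=p$.

We also record some properties of $\Gamma$. From now on, $\beta=-\log c\geqslant0$ and $\Lambda=\log\Gamma$.

\begin{lemma}\label{lem:Gamma}
The function $\Lambda$ is concave on $[1,\infty)$. If $d_c<\infty$, then $\Lambda(d_c)=0$ and $\Lambda'(d_c)>0$. If $sc\leqslant3/4$, then $d_c\geqslant2$.
\end{lemma}

\begin{proof}
Differentiation gives
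\begin{equation}\label{eq:Lambda}
\Lambda'(d)=\frac2{d+1}-\beta-\log\Big(1+\frac1d\Big),\qquad\Lambda''(d)=\frac{1-d}{d(d+1)^2}\leqslant0 .
\end{equation}
Together with $\Lambda(1)=\log s<0$, this proves the first two assertions.

The condition $sc\leqslant3/4$ says that $\Lambda(2)\leqslant0$. Suppose that $\Lambda(d)>0$ for some $d\in(1,2)$. Then $\Lambda'(2)<0$, so $\beta>\frac23-\log\frac32>\frac14$. By concavity and $s\leqslant c$,
\[
\Lambda(d)\leqslant\Lambda(1)+\max\{\Lambda'(1),0\}\leqslant-\beta+\max\{1-\log2-\beta,0\}<0,
\]
which is a contradiction.
\end{proof}

\subsection{An angular change of variable}
For $x\in[0,c]$, define $\theta(x)\in[0,\pi/2]$ by $x=c\cos^2\theta(x)$. If $k\geqslant1$, $x_1,\dots,x_k\in[0,c]$ and $x=c-s\,x_1\cdots x_k$, then $\theta(x)=F_k(\theta(x_1),\dots,\theta(x_k))$, where
\[
F_k(\theta_1,\dots,\theta_k)=\arcsin\Big(\sqrt{sc^{k-1}}\prod_{i=1}^k\cos\theta_i\Big).
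\]
Since $sc^{k-1}<1$, the function $F_k$ is smooth on the closed cube $[0,\pi/2]^k$.

\begin{lemma}\label{lem:angle}
If $\Gamma(k)\leqslant1$, then $\sum_i|\partial_iF_k|\leqslant\sqrt{\Gamma(k)}$ on $[0,\pi/2]^k$. Moreover, $\sum_i|\partial_iF_k|<1$ except at one point at most.
\end{lemma}

\begin{proof}
Put $P=\prod_i\cos\theta_i$, $R=\sum_i\sin\theta_i\prod_{j\neq i}\cos\theta_j$ and $Q=P^2+R^2$. We claim that
\begin{equation}\label{eq:Q}
Q\leqslant\frac{k^k}{(k+1)^{k-1}},
\end{equation}
with equality at exactly one point when $k\geqslant2$. For $k=1$, both sides equal $1$.

Let $k\geqslant2$. Equality holds in \eqref{eq:Q} when $\tan^2\theta_i=1/k$ for all $i$. The right side exceeds $1$, because $(1+1/k)^k<3\leqslant k+1$. If some $\theta_i=\pi/2$, then $Q\leqslant1$. So at any maximizer of $Q$ the numbers $\rho_i=\tan\theta_i$ are finite. With $\rho=\sum_i\rho_i$, we have
\[
Q=\frac{1+\rho^2}{\prod_i(1+\rho_i^2)},\qquad\frac{\partial\log Q}{\partial\rho_i}=\frac{2(\rho-\rho_i)(1-\rho\rho_i)}{(1+\rho^2)(1+\rho_i^2)} .
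\]
At a maximizer $\rho>0$, since $Q>1$. The derivative would then be positive if $\rho_i=0$. Hence all $\rho_i$ are positive, and all these derivatives vanish. As $\rho_i<\rho$, we get $\rho_i=1/\rho$ for every $i$, and so $\rho_i^2=1/k$. This proves the claim.

Write $\zeta=sc^{k-1}$. By \eqref{eq:Q}, $\zeta Q\leqslant\Gamma(k)\leqslant1$. Therefore
\[
\Big(\sum_i|\partial_iF_k|\Big)^2=\frac{\zeta R^2}{1-\zeta P^2}=\frac{\zeta Q-\zeta P^2}{1-\zeta P^2}\leqslant\zeta Q\leqslant\Gamma(k).
\]
The last assertion follows from the equality case of \eqref{eq:Q} when $k\geqslant2$, and from $\Gamma(1)<1$ when $k=1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:degrees}}
By \eqref{eq:regular}, statement \ref{dg1} implies \ref{dg2}. Assume \ref{dg2}, let $T$ be as in \ref{dg1}, and suppose that
\[
\delta=\sup_{v}|\theta(a_v)-\theta(b_v)|>0 .
\]
For $k\in S\setminus\{0\}$, let $\omega_k$ be the maximum of $|F_k(\mathbf x)-F_k(\mathbf y)|$ over all $\mathbf x,\mathbf y\in[0,\pi/2]^k$ with $\|\mathbf x-\mathbf y\|_\infty\leqslant\delta$. This maximum is attained, by compactness. Integrating the bounds of Lemma~\ref{lem:angle} along the segment from $\mathbf x$ to $\mathbf y$ gives
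\[
\omega_k<\delta\qquad\text{and}\qquad\omega_k\leqslant\sqrt{\Gamma(k)}\,\delta .
\]
As $k\to\infty$, we have $\Gamma(k)\sim sc^{k-1}k/e$. If $q=0$, then \ref{dg2} forces $S$ to be finite. If $q>0$, then $\omega_k\to0$ as $k\to\infty$ in $S$. In both cases $\sup_k\omega_k<\delta$.

By \eqref{eq:rec}, we have $|\theta(a_v)-\theta(b_v)|\leqslant\omega_k$ at each vertex with $k\geqslant1$ children. The difference vanishes at leaves. Hence $\delta\leqslant\sup_k\omega_k$, a contradiction. So $\delta=0$, and $D(T)=0$.

For the final assertion, let $q_0=1-5^{3/4}/4$. Then $\Gamma_{0,q_0}(4)=1$, while $\Gamma_{0,q_0}(3)=0.985\ldots$ and $\Gamma_{0,q_0}(5)=0.984\ldots$. By the concavity in Lemma~\ref{lem:Gamma}, $\Gamma_{0,q_0}(k)\leqslant1$ for all $k\in\mathbb N$. For $q\geqslant q_0$ we have $\Gamma_{p,q}\leqslant\Gamma_{0,q_0}$, so \ref{dg2} holds with $S=\mathbb N_0$. For $0<q<q_0$ we have $\Gamma_{0,q}(4)>1$, so $T_4$ has draws when $p=0$.

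\section{The bond percolation game on a tree with bounded branching number}\label{sec:branching}

\subsection{The choice of the exponent}
If $d_c=\infty$, then Theorem~\ref{thm:branching} follows from Theorem~\ref{thm:degrees}. Until the end of \S\ref{subsec:proofbr}, we assume that $sc\leqslant3/4$ and that $d=d_c$ is finite. By Lemma~\ref{lem:Gamma}, $d$ is a real number with $d\geqslant2$. Recall that $\beta=-\log c$, and set
\[
n=d+1,\qquad\gamma=\log\frac cs\geqslant0,\qquad\tau=\beta+\log\frac nd,\qquad\kappa=\frac2{n\tau}.
\]
The relations $\Lambda(d)=0$ and $\Lambda'(d)>0$ become
\begin{equation}\label{eq:crit}
\gamma=\log n-d\tau,\qquad\kappa>1 .
\end{equation}
We need four further bounds:
\begin{equation}\label{eq:bounds}
\kappa-1\leqslant(2-\kappa)d,\qquad\beta<\frac13,\qquad\gamma\geqslant\log3-\frac4{3\kappa},\qquad s\leqslant\frac{\sqrt3}2 .
\end{equation}
The first follows from $\tau\geqslant\log(1+1/d)\geqslant2/(2d+1)$. The second follows from $\tau<2/n$ and $\log(n/d)\geqslant1/n$. For the third, \eqref{eq:crit} shows that $\gamma$ is the value at $x=n$ of $\log x-2(x-1)/(\kappa x)$, which is increasing for $x\geqslant3$. The fourth holds because $s^2\leqslant sc$.

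Let $\nu=\kappa/(\kappa-1)>1$, and define
\[
f(t)=-\log(c-se^{-t})\quad(t\geqslant\beta),\qquad\varrho(t,t')=\big|t^{1/\nu}-(t')^{1/\nu}\big|^\nu\quad(t,t'\geqslant0).
\]
The function $f$ is finite and positive, and it expresses \eqref{eq:rec} in logarithmic coordinates. The reverse triangle inequality in $\ell^\nu$ gives
\begin{equation}\label{eq:Minkowski}
\varrho\Big(\sum_it_i,\sum_it_i'\Big)\leqslant\sum_i\varrho(t_i,t_i')
\end{equation}
for any finite number of terms. This reduces the problem for all degrees to a single inequality in one variable.

\subsection{The contraction inequality}

\begin{lemma}\label{lem:power}
For all distinct $t,t'\geqslant\beta$, we have $\varrho(f(t),f(t'))<\varrho(t,t')/d$.
\end{lemma}

\begin{proof}
At $\xi=t^{1/\nu}$, where $t>\beta$, the derivative of $\xi\mapsto f(\xi^\nu)^{1/\nu}$ has absolute value $|f'(t)|\,(t/f(t))^{1/\kappa}$. We must bound this by $d^{-1/\nu}=d^{(1-\kappa)/\kappa}$. It therefore suffices to prove that
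\begin{equation}\label{eq:goal}
|f'(t)|^\kappa\frac t{f(t)}<d^{1-\kappa}
\end{equation}
for all $t>\beta$, with at most one exception. Put $y=e^{-t-\gamma}$, which lies in $(0,s)$. Then
\[
t=-\log y-\gamma,\qquad f(t)=\beta-\log(1-y),\qquad|f'(t)|=\frac y{1-y}.
\]

\emph{Step 1: $y\leqslant1/2$.} Let $z=d\,y/(1-y)\in(0,d]$. Inequality \eqref{eq:goal} is equivalent to $f_1(z)>0$, where
\[
f_1(z)=d\,z^{-\kappa}\Big(\beta+\log\Big(1+\frac zd\Big)\Big)-\log\Big(1+\frac dz\Big)+\gamma .
\]
By \eqref{eq:crit}, $f_1(1)=0$. Differentiation gives $f_1'(z)=d\,z^{-\kappa-1}f_2(z)$ and $f_2'(z)=f_3(z)/(z+d)^2$, where
\begin{align*}
f_2(z)&=\frac{z+z^\kappa}{z+d}-\kappa\Big(\beta+\log\Big(1+\frac zd\Big)\Big),\\
f_3(z)&=(\kappa-1)z^\kappa+\kappa d\,z^{\kappa-1}-\kappa z-(\kappa-1)d .
\end{align*}
Here $f_2(0)=-\kappa\beta\leqslant0$ and $f_2(1)=2/n-\kappa\tau=0$.

On $(0,1]$, the first bound in \eqref{eq:bounds} gives
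\[
f_3''(z)=\kappa(\kappa-1)z^{\kappa-3}\big[(\kappa-1)z-(2-\kappa)d\big]\leqslant0 .
\]
Also $f_3(0)<0$ and $f_3(1)=d-1>0$. So $f_3$ has exactly one zero in $(0,1)$, and $f_2$ first strictly decreases and then strictly increases on $[0,1]$. Hence $f_2<0$ on $(0,1)$, and $f_1>0$ there.

For $1\leqslant z<d$, we have
\[
f_3(z)\geqslant(\kappa-1)z+\kappa d-\kappa z-(\kappa-1)d=d-z>0 .
\]
Hence $f_2>0$ and $f_1>0$ on $(1,d]$. This proves \eqref{eq:goal} for $y\leqslant1/2$, except at $z=1$.

\emph{Step 2: $1/2<y<s$.} This case arises only if $s>1/2$, and then $\gamma<\log2$. Let $J(y)$ be the logarithm of the left side of \eqref{eq:goal}. Since \eqref{eq:goal} holds at $y=1/2$, where $z=d$, it suffices to show that $J'\leqslant0$ on $[1/2,s)$. We have
\[
y(1-y)J'(y)=\kappa-\frac{1-y}{-\log y-\gamma}-\frac y{\beta-\log(1-y)} .
\]
Define
\[
L(y)=\frac{1-y}{-\log y}=\int_0^1y^u\,du,\qquad\lambda=\frac{\log2}{\log2-\gamma}\geqslant1,\qquad\mu=\frac{\log2}{\log2+\beta}.
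\]
As $\gamma<-\log y\leqslant\log2\leqslant-\log(1-y)$, we obtain
\[
y(1-y)J'(y)\leqslant\kappa-f_4(y),\qquad\text{where }f_4(y)=\lambda L(y)+\mu L(1-y).
\]
The integral formula for $L$ shows that $f_4$ is concave on $(0,1)$. Because $s\leqslant\sqrt3/2$, it remains to check that $f_4\geqslant\kappa$ at $1/2$ and at $\sqrt3/2$.

By \eqref{eq:crit}, we have $\beta-\gamma=n\tau-\log(n^2/d)\leqslant n\tau-\log4$. The inequality between the arithmetic and harmonic means then gives
\[
f_4(1/2)=\frac12\Big(\frac1{\log2-\gamma}+\frac1{\log2+\beta}\Big)\geqslant\frac2{\log4+\beta-\gamma}\geqslant\frac2{n\tau}=\kappa .
\]
At the other endpoint, $L(\sqrt3/2)=0.931\ldots$ and $L(1-\sqrt3/2)=0.430\ldots$. Also $\mu>0.675$, since $\beta<1/3$. Thus
\[
f_4(\sqrt3/2)>0.93\lambda+0.29=1.22+0.93(\lambda-1).
\]
On the other hand,
\[
\frac{\gamma}{\log3-\gamma}=(\lambda-1)\frac{\log2-\gamma}{\log3-\gamma}\leqslant(\lambda-1)\frac{\log2}{\log3}\leqslant\frac23(\lambda-1).
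\]
Since $4/(3\log3)=1.213\ldots$, the third bound in \eqref{eq:bounds} yields
\[
\kappa\leqslant\frac4{3\log3}\Big(1+\frac\gamma{\log3-\gamma}\Big)\leqslant1.22+0.82(\lambda-1)<f_4(\sqrt3/2).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:branching}}\label{subsec:proofbr}
For a vertex $v$ of $T$, put $\Delta_v=0$ if $a_v=b_v$, and $\Delta_v=\varrho(-\log a_v,-\log b_v)$ otherwise. If $a_v<b_v$, then $v$ is not a leaf, and \eqref{eq:rec} gives $a_v\geqslant c(1-s)>0$. So $\Delta_v$ is well defined, it vanishes only when $a_v=b_v$, and
\[
\Delta_v\leqslant\Delta^*,\qquad\text{where }\Delta^*=-\log(c(1-s))<\infty .
\]
We claim that
\begin{equation}\label{eq:flow}
\Delta_v\leqslant\frac1d\sum_{u\in C(v)}\Delta_u,\qquad\text{with strict inequality if }\Delta_v>0 .
\end{equation}
To see this, suppose that $a_v<b_v$. By \eqref{eq:rec}, $\prod_ub_u>\prod_ua_u$, so $b_u>0$ for every child $u$. Then also $a_u>0$, because either $a_u=b_u$ or $a_u\geqslant c(1-s)$. The sums $t=-\sum_u\log b_u$ and $t'=-\sum_u\log a_u$ are thus finite, distinct and at least $\beta$. We have $-\log a_v=f(t)$ and $-\log b_v=f(t')$. Now \eqref{eq:flow} follows from Lemma~\ref{lem:power} and \eqref{eq:Minkowski}.

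Let $\Pi$ be a cutset. By K\H onig's lemma, only finitely many vertices are joined to $\phi$ by a path that avoids $\Pi$. Applying \eqref{eq:flow} at these vertices, starting from the root, we obtain
\[
\Delta_\phi\leqslant\sum_{v\in\Pi}d^{-|v|}\Delta_v\leqslant\Delta^*\sum_{v\in\Pi}d^{-|v|}.
\]
If $\br(T)<d$, the right side can be made arbitrarily small. So $a_\phi=b_\phi$ and $D(T)=0$, which proves \ref{br1}.

Now take $T=T_\chi$, where $\chi$ has mean $m\leqslant d$. Given the number of children of $\phi$, each $\Delta_u$ with $u\in C(\phi)$ has the unconditional law of the bounded random variable $\Delta_\phi$. If $\Prob[\Delta_\phi>0]>0$, then \eqref{eq:flow} gives
\[
\E[\Delta_\phi]<\frac md\E[\Delta_\phi]\leqslant\E[\Delta_\phi],
\]
which is impossible. Hence $D(T_\chi)=0$ almost surely, which proves \ref{br2}.

\subsection{Proof of Corollary~\ref{cor:sharp}}
Here $d\geqslant2$ is the integer in the statement. If $\Gamma^*>1$, then by \eqref{eq:regular} some $T_k$ with $2\leqslant k\leqslant d$ has draws. This is a GW tree whose mean and branching number both equal $k$.

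Suppose that $\Gamma^*\leqslant1$. In particular $\Gamma(2)\leqslant1$, so $sc\leqslant3/4$. If $\Gamma(k)\leqslant1$ for all $k\in\mathbb N$, then by Theorem~\ref{thm:degrees} no locally finite tree has draws. Otherwise $\Gamma(k)>1$ for some integer $k>d$. By Lemma~\ref{lem:Gamma}, the set $\{\Gamma>1\}$ is an interval. It contains $k$ but not $d$, so $d_c\geqslant d$. If $\Gamma^*<1$, then $\Gamma(d)<1=\Gamma(d_c)$, so $d_c>d$. Both parts of the corollary now follow from Theorem~\ref{thm:branching}.

\end{document}
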